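# A Short Convergence Proof for Denoising Implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising Implicit Variational Inference (DIVI) trains a semi-implicit distribution by stochastic gradient ascent, with a learned network standing in for the unknown marginal score. Wang et al. (2026) bound its average squared gradient norm by an optimization term plus a multiple of the average score error. Their proof controls both bias and variance through a Jacobian estimate, obtained by integrating the tail of a Gaussian maximum. We give a shorter, self-contained proof with no tail estimate. The bias follows from an orthogonality identity, the variance from a single Gaussian moment, and the ascent step from completing a square. The argument recovers the theorem with its stated constants and allows a stepsize four times as large. It also removes the dimension from the coefficient of the score error, and the resulting coefficient is optimal.

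## 1 Introduction

Variational inference approximates a posterior by maximizing the Evidence Lower Bound (ELBO) over a family of distributions. Semi-implicit families (Yin and Zhou, 2018) are continuous mixtures of simple distributions. They are flexible and cheap to sample, but the ELBO gradient involves the score of the mixture, which usually has no closed form. Titsias and Ruiz (2019) estimate this score with an inner Markov chain. DIVI (Wang et al., 2026) fits it by regression.

A fitted score makes the gradient estimator biased. The main theorem of Wang et al. (2026, Theorem 4.4) says that the price, in averaged stationarity, is at most a multiple of the mean squared score error. Their proof, the only one we know of, has three preparatory results: a fourth-moment bound on the sampler's Jacobian, bias and variance bounds derived from it, and an ascent lemma. The last can be shortened by a known computation (Ajalloeian and Stich, 2020). That still leaves the first two, which contain all the work specific to DIVI.

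In this paper, we simplify that part as well. Our starting point is that the bias is one deterministic vector. To bound it, we need the mean square of the Jacobian in that direction alone, and this can be computed exactly.

The contributions are the following.

- **A short proof at full strength.** The whole argument consists of two moment estimates and one ascent inequality (Appendices A.1 and A.2). It invokes no lemma of Wang et al. and no external convergence theorem.
- **An optimal, dimension-free score term.** The proof replaces a coefficient of order $\sqrt C\log(2d)$ by $2\sqrt C$, where $d$ is the latent dimension and $C$ bounds the fourth moments of the network Jacobians. A one-dimensional example shows that the factor $2$ cannot be lowered.

## 2 Background

### 2.1 Semi-implicit Variational Family

Let $u\sim\mathcal N(0,I_d)$ be independent of a mixing variable $\epsilon$ with a fixed distribution. The variational distribution $q_\phi$ is the law of
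$$
z=\mu_\phi(\epsilon)+u\odot\sigma_\phi(\epsilon).
$$
Its score is $s_\phi=\nabla_z\log q_\phi$, and its ELBO for data $\mathcal D$ is $\mathcal L(\phi)=\mathbb E[\log p(\mathcal D,z)-\log q_\phi(z)]$. We write
$$
A=\nabla_\phi\mu_\phi(\epsilon),\qquad B=\nabla_\phi\sigma_\phi(\epsilon),\qquad H=\nabla_\phi z=A+\operatorname{diag}(u)B .
$$
Vectors are columns, $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$.

Like Wang et al., we work under the standing regularity condition that derivatives in $\phi$ may be taken under the integral sign. Then $\mathbb E_{q_\phi}[\nabla_\phi\log q_\phi]=\nabla_\phi\int q_\phi=0$, and the chain rule gives the pathwise formula (Roeder et al., 2017; Titsias and Ruiz, 2019)
$$
\nabla\mathcal L(\phi)=\mathbb E\big[H^\top\big(\nabla_z\log p(\mathcal D,z)-s_\phi(z)\big)\big].\tag{1}
$$

### 2.2 Denoising Implicit Variational Inference

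DIVI substitutes a network $s_\psi$ for $s_\phi$ in (1). Its single-sample gradient and its score error are
$$
g=H^\top\big(\nabla_z\log p(\mathcal D,z)-s_\psi(z)\big),\qquad
\mathcal E(\phi,\psi)=\|s_\phi(z)-s_\psi(z)\|_{L^2}.
$$
The algorithm starts from a fixed $\phi_0$. Iteration $n$ first produces $\psi_n$ by denoising score matching (Vincent, 2011) and then sets
$$
\phi_{n+1}=\phi_n+\eta\,\hat g_n .
$$
Let $\mathcal G_n$ denote the history up to and including the choice of $\psi_n$. Given $\mathcal G_n$, the vector $\hat g_n$ is the average of $N$ independent copies of $g$ at $(\phi_n,\psi_n)$. We put $\mathcal E_n=\mathcal E(\phi_n,\psi_n)$. Nothing below depends on how $\psi_n$ is trained.

## 3 Methodology

The proof has three steps, which Table 1 compares with the original argument.

**Bias (testing in one direction).** The bias is $b=\mathbb E[H^\top(s_\phi-s_\psi)]$, so $\|b\|^2=\mathbb E\langle s_\phi-s_\psi,Hb\rangle$. Only $Hb$ appears here. Its location part and scale part are orthogonal in $L^2$, and the noise $u$ drops out of its mean square. This step therefore needs no estimate on the operator norm of $H$.

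**Variance (one Gaussian moment).** Multiplication by $\operatorname{diag}(u)$ stretches a vector by at most $(\sum_i u_i^{2k})^{1/(2k)}$, for any integer $k\ge1$. The $2k$-th moment of this factor is exactly $d\,(2k-1)!!$. Taking $k$ near $\log d$ replaces the tail calculation with one line.

**Ascent (completing a square).** The smoothness inequality involves $2\langle a,m\rangle-\|m\|^2$, where $a$ is the true gradient and $m$ is the mean of its estimator. This equals $\|a\|^2-\|m-a\|^2$, so no cross term remains to be estimated.

*Table 1: The two proofs. The constant $J$ is defined in Theorem 4.2.*

| | Wang et al. (2026) | This paper |
|---|---|---|
| Gaussian estimate | Tail bound, union bound, split integral, change of variables | $\mathbb E u_i^{2k}=(2k-1)!!$ |
| Bias | Deduced from the Jacobian lemma | Orthogonality |
| Ascent | Three-term decomposition, two Young inequalities | Completed square |
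| Stepsize range | $\eta\le1/(4L)$ | $\eta\le1/L$ |
| Score-error coefficient | $3J\asymp\sqrt C\log(2d)$ | $2\sqrt C$ |

## 4 Theoretical Analysis

We adopt the assumptions of Wang et al., except that second derivatives of $\mathcal L$ are not required.

**Assumption 1.** The gradient of $\mathcal L$ is $L$-Lipschitz.

**Assumption 2.** For some $M>0$ and all $\phi,\psi$, both $\mathbb E_{q_\phi}\|\nabla_z\log p(\mathcal D,z)\|^4$ and $\mathbb E_{q_\phi}\|s_\psi(z)\|^4$ are at most $M$.

**Assumption 3.** For some $C>0$ and all $\phi$, both $\mathbb E\|A\|^4$ and $\mathbb E\|B\|^4$ are at most $C$.

Assumptions 2 and 3 are used only at the iterates, so it suffices that they hold on a set containing the trajectory almost surely. Set
$$
k=2+\lfloor\log d\rfloor,\qquad V=24k\sqrt{MC}.
$$
We first bound the second moment and the bias at fixed parameters.

**Proposition 4.1.** *Under Assumptions 2 and 3,*
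$$
\mathbb E\|g\|^2\le V,\qquad \|\mathbb E g-\nabla\mathcal L(\phi)\|^2\le2\sqrt C\,\mathcal E^2(\phi,\psi).
$$

Inserting these bounds into the smoothness inequality gives the main result. Part (b) is Theorem 4.4 of Wang et al., with their constants.

**Theorem 4.2.** *Suppose that Assumptions 1–3 hold. Let $\mathcal L^*=\sup\mathcal L<\infty$ and $\Delta_0=\mathcal L^*-\mathcal L(\phi_0)$.*

*(a) For $0<\eta\le1/L$ and $T\ge1$,*
$$
\frac1T\sum_{n=0}^{T-1}\mathbb E\|\nabla\mathcal L(\phi_n)\|^2
\le\frac{2\Delta_0}{\eta T}+\frac{\eta LV}{N}+\frac{2\sqrt C}{T}\sum_{n=0}^{T-1}\mathbb E\mathcal E_n^2.\tag{2}
$$

*(b) Let $C_h=8\big(4\log^2(2d)+8\log(2d)+9\big)C$, $J=\sqrt{C_h}$ and $\Sigma^2=4\sqrt{MC_h}$. For $0<\eta\le1/(4L)$ and $T\ge1$,*
$$
\frac1T\sum_{n=0}^{T-1}\mathbb E\|\nabla\mathcal L(\phi_n)\|^2
\le\frac{4\Delta_0}{\eta T}+\frac{2\eta L\Sigma^2}{N}+\frac{3J}{T}\sum_{n=0}^{T-1}\mathbb E\mathcal E_n^2.\tag{3}
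$$
*If $\Delta_0>0$ and $T\ge32L\Delta_0N/\Sigma^2$, the stepsize $\eta=\sqrt{2\Delta_0N/(L\Sigma^2T)}$ is at most $1/(4L)$. With this choice, the first two terms on the right of (3) sum to $4\sqrt2\,\Sigma\sqrt{L\Delta_0/(NT)}$.*

The first two terms in (2) can be made arbitrarily small by tuning $\eta$ and $T$. The third determines the guaranteed long-run accuracy, and its constant is sharp.

**Proposition 4.3.** *Theorem 4.2(a) becomes false if $2\sqrt C$ is replaced by $c\sqrt C$ for any $c<2$.*

All proofs are in Appendix A.

## 5 Related Work

**Convergence of semi-implicit methods.** The algorithm, the assumptions and inequality (3) are due to Wang et al. (2026). We keep their overall plan of bounding bias and variance and then telescoping. We also keep their use of Hölder's inequality and independence to separate the factors in the variance. Stationarity guarantees for a different semi-implicit objective, the kernel Stein discrepancy, are given by Cheng et al. (2024) and Yu et al. (2026).

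**Biased stochastic gradients.** Our ascent inequality is that of Ajalloeian and Stich (2020, Lemma 2), with the current random bias in place of their uniform bound. We include its short proof. They also show that their error floor is tight by considering points where the biased gradient vanishes. Proposition 4.3 realizes that idea inside a variational model.

**Location-scale families.** Domke (2020) uses the $L^2$ orthogonality of location and scale derivatives to prove smoothness of the expected log-density. Our bias estimate applies this idea conditionally on the mixing variable, with the score error as the function being tested. Kim et al. (2025) obtain logarithmic dimension dependence for mean-field families and smooth, strongly log-concave targets. Replacing a maximum by an $\ell^r$ norm with $r$ of order $\log d$ is a classical device; see, for example, Dümbgen et al. (2010).

## 6 Conclusion

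The convergence theorem for DIVI follows from an orthogonality identity, one Gaussian moment and a completed square. Each tool is standard. The gain comes from estimating the bias separately from the operator norm of the Jacobian, which shortens the argument and gives the exact worst-case coefficient of the score error. As with the original theorem, smoothness of the ELBO is assumed, and the result does not say how small score training makes $\mathcal E_n$. We do not claim that the variance constant $V$ is optimal.

## A Proofs of Propositions

### A.1 Proof of Proposition 4.1

*Second moment.* Let $R=(\sum_iu_i^{2k})^{1/(2k)}$, so that $\|\operatorname{diag}(u)\|\le R$. We have $k\ge2$ and $d\le e^k$. Also $(2k-1)!!\le k^k$ by the AM–GM inequality. Hence
$$
\|R\|_{L^4}\le\|R\|_{L^{2k}}=\big(d\,(2k-1)!!\big)^{1/(2k)}\le\sqrt{ek}.
$$
Since $R$ and $B$ are independent, the inequalities of Hölder and Minkowski give
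$$
\|g\|_{L^2}\le\big(\|A\|_{L^4}+\|R\|_{L^4}\|B\|_{L^4}\big)\,\|\nabla_z\log p(\mathcal D,z)-s_\psi(z)\|_{L^4}
\le2\big(1+\sqrt{ek}\big)(MC)^{1/4}.
$$
Squaring and using $(1+\sqrt{ek})^2\le(2^{-1/2}+e^{1/2})^2k\le6k$ yields $\mathbb E\|g\|^2\le V$.

*Bias.* Let $b=\mathbb Eg-\nabla\mathcal L(\phi)$, a deterministic vector. Condition on $\epsilon$ and apply $\mathbb E(\alpha+u_i\beta)^2=\alpha^2+\beta^2$ to each coordinate of $Hb=Ab+u\odot Bb$. This gives
$$
\mathbb E\|Hb\|^2=\mathbb E\|Ab\|^2+\mathbb E\|Bb\|^2\le2\sqrt C\,\|b\|^2,
$$
because $\mathbb E\|A\|^2$ and $\mathbb E\|B\|^2$ are at most $\sqrt C$. By (1) and the Cauchy–Schwarz inequality,
$$
\|b\|^2=\mathbb E\langle s_\phi(z)-s_\psi(z),Hb\rangle\le\mathcal E(\phi,\psi)\,(2\sqrt C)^{1/2}\,\|b\|.
$$
If $b\ne0$, divide by $\|b\|$ and square. If $b=0$, there is nothing to prove. ∎

### A.2 Proof of Theorem 4.2

(a) By Proposition 4.1, every $\hat g_n$, and hence every $\phi_n$, is square integrable. Assumption 1 then makes $\mathcal L(\phi_n)$ and $\|\nabla\mathcal L(\phi_n)\|^2$ integrable.

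Put $a=\nabla\mathcal L(\phi_n)$ and $m=\mathbb E[\hat g_n\mid\mathcal G_n]$. Averaging $N$ independent copies divides the variance by $N$, so $\mathbb E[\|\hat g_n\|^2\mid\mathcal G_n]\le\|m\|^2+V/N$. We apply, in turn, smoothness, the condition $\eta L\le1$, and the bias bound:
$$
\begin{aligned}
\frac2\eta\,\mathbb E[\mathcal L(\phi_{n+1})-\mathcal L(\phi_n)\mid\mathcal G_n]
&\ge2\langle a,m\rangle-\eta L\big(\|m\|^2+V/N\big)\\
&\ge\|a\|^2-\|m-a\|^2-\eta LV/N\\
&\ge\|a\|^2-2\sqrt C\,\mathcal E_n^2-\eta LV/N .
\end{aligned}
$$
Take expectations and average over $0\le n<T$. The left side telescopes to at most $2\Delta_0/(\eta T)$, which proves (2).

(b) Since $1+\log(2d)\ge3k/4$, we have $C_h\ge32(1+\log(2d))^2C\ge9k^2C$. Thus $J\ge3k\sqrt C$, which gives $2\sqrt C\le3J$ and $V\le8J\sqrt M=2\Sigma^2$. So (2) implies (3) term by term.

For the stated stepsize, $\eta\le1/(4L)$ is equivalent to $T\ge32L\Delta_0N/\Sigma^2$. Each of the first two terms on the right of (3) then equals $2\sqrt2\,\Sigma\sqrt{L\Delta_0/(NT)}$. ∎

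### A.3 Proof of Proposition 4.3

Take $d=1$, $\phi\in\mathbb R$, $\phi_0=0$ and
$$
\mu_\phi=\tfrac12\sin2\phi,\qquad\sigma_\phi=1+\tfrac12\sin2\phi,\qquad p(\mathcal D,z)\propto e^{-z^2-z}.
$$
Let the score model consist of the single function $s_\psi(z)=-2z-1$. Up to an additive constant,
$$
\mathcal L(\phi)=-\mu_\phi^2-\sigma_\phi^2-\mu_\phi+\log\sigma_\phi .
$$
This function is smooth and periodic, so it is bounded and satisfies Assumption 1. Assumption 2 holds because $\mu_\phi$ and $\sigma_\phi$ are bounded, and Assumption 3 holds with $C=1$.

Here $s_\psi=\nabla_z\log p$, so $g=0$ and $\phi_n=0$ for all $n$. At this point $q_0=\mathcal N(0,1)$, and
$$
|\mathcal L'(0)|^2=4,\qquad\mathcal E_n^2=\mathbb E(z+1)^2=2 .
$$
If (2) held with coefficient $c\sqrt C$, then letting $T\to\infty$ and afterwards $\eta\to0$ would give $4\le2c$. ∎
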